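\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\ESS}{\operatorname{ESS}}

\begin{document}

\title{The graphs and scan orders on which herded Gibbs sampling is consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herded Gibbs sampling replaces the random draws of a Gibbs sampler by deterministic updates that track each full conditional distribution. It is known to converge for independent variables and for fully connected models, and the conditions for convergence on other graphs were left open when it was introduced. We determine these conditions for binary models on connected graphs. The sampler is consistent for almost every Ising model on a graph if and only if the graph is complete multipartite and the scan visits each part consecutively. In that case, which includes restricted Boltzmann machines, the error after $T$ sweeps is $1/T$ up to logarithmic factors. On a connected graph that is not complete multipartite, every scan order fails on an open set of models, from every initialization. A variable that equals one with probability arbitrarily close to one can then have long-run frequency arbitrarily close to zero. This applies to every connected graph on $n\ge2$ vertices with maximum degree below $n/2$. The negative results follow from a reduction to the periodic orbits of three finite automata.
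\end{abstract}

\section{Introduction}

Herding is a deterministic procedure whose output matches prescribed moments with error $O(1/T)$ after $T$ steps, against $T^{-1/2}$ for independent sampling \citep{welling2009,chen2010}. Herded Gibbs sampling, due to \citet{bornn2013}, applies it to inference in Markov random fields. The sampler stores one real weight for each variable and each configuration of that variable's neighbors. Whenever a Gibbs sampler would toss a coin, the corresponding weight decides the outcome and records the rounding error. On a graph of bounded degree, the memory is linear in the number of variables.

The existing guarantees do not reach the graphs on which the method is attractive. \citet{bornn2013} proved consistency for independent variables with rationally independent marginals, and an $O(1/T)$ rate for fully connected models. They reported good behavior on real data, as well as synthetic examples in which the sampler did not appear to converge, and concluded that ``the exact conditions under which herded Gibbs converges for sparsely connected graphs are still unknown.'' \citet{yamashita2019} later studied such samplers in terms of weight sharing, and found that sharing trades asymptotic accuracy for faster initial convergence. We know of no earlier classification of the graphs on which the method is consistent.

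This paper gives that classification. Call a graph with a scan order \emph{layered} if the scan splits into consecutive groups such that two vertices are adjacent exactly when they lie in different groups. For connected graphs we prove
\[
\text{consistent for almost every Ising model}
\quad\Longleftrightarrow\quad
\text{layered}.
\]
The two cases treated by \citet{bornn2013} are the layered graphs with a single group and with singleton groups.

The two directions use different ideas. On a layered graph, the variables in a group always advance their weights together. The group therefore follows a rotation of a torus, and its empirical conditional law is close to the required product law. A flow-balance argument, of the kind used for complete graphs by \citet{bornn2013} and for rotor walks by \citet{holroyd2010}, then bounds the error of the joint law.

The converse is the main contribution. Failure at isolated rational parameters would say little, since it already occurs for two independent fair coins. We need a failure that survives every small perturbation of the model. Near a rational table of conditional probabilities, the sampler spends most of its time following a finite automaton. We construct three small models in which \emph{every} periodic orbit of the automaton is biased in the same direction. Each connected graph that is not layered contains one of the three.

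Section~\ref{sec:definition} describes the sampler. Section~\ref{sec:theory} states the classification and its quantitative forms. Section~\ref{sec:orbits} presents the reduction to periodic orbits and the three obstructions. Section~\ref{sec:consequences} draws consequences for memory and effective sample size, and Section~\ref{sec:discussion} discusses the scope of the results. The appendices contain the proofs.

\section{Herded Gibbs sampling as a system of rotations}
\label{sec:definition}

We first fix notation and record the elementary properties of a single weight. Let $G=(V,E)$ be a graph on $V=\{1,\ldots,n\}$. The labeling specifies the scan order, and $N(i)$ denotes the set of neighbors of $i$.

\begin{assumption}[Positive Markov field]
\label{ass:markov}
The target $\pi$ is a strictly positive probability law on $\{0,1\}^V$ that factorizes over the cliques of $G$.
\end{assumption}

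The main example is the Ising family
\[
\pi_\theta(s)\propto\exp\Big\{\sum_{i\in V}h_is_i+\sum_{ij\in E}J_{ij}s_is_j\Big\},
\qquad \theta=(h,J)\in\R^V\times\R^E.
\]
A \emph{context} for $i$ is a configuration $\xi\in\{0,1\}^{N(i)}$. The \emph{table} of $\pi$ is the collection
\[
p_{i,\xi}=\pi(s_i=1\mid s_{N(i)}=\xi).
\]

\begin{definition}[Herded Gibbs sampler]
An initialization consists of a configuration $s\in\{0,1\}^V$ and weights $w_{i,\xi}\in(p_{i,\xi}-1,p_{i,\xi}]$. A sweep visits $i=1,\ldots,n$ in turn. At vertex $i$, with current context $\xi=s_{N(i)}$, it sets
\[
s_i\leftarrow\one\{w_{i,\xi}>0\},
\qquad
w_{i,\xi}\leftarrow w_{i,\xi}+p_{i,\xi}-s_i .
\]
We call this a use of $w_{i,\xi}$ with output $s_i$. If $S_t$ is the configuration after sweep $t$, the empirical law is $\hat\pi_T=T^{-1}\sum_{t=1}^T\delta_{S_t}$.
\end{definition}

Consider one weight, with table entry $p$ and initial value $w$. It stays in $(p-1,p]$. Viewed modulo one, it rotates by $p$ at each use and outputs one on the arc $(0,p]$. By induction, its value before use $\ell=0,1,\ldots$ is $w+\ell p-\lceil w+(\ell-1)p\rceil$, and the output of that use is
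\begin{equation}
\label{eq:output}
\lceil w+\ell p\rceil-\lceil w+(\ell-1)p\rceil .
\end{equation}
Summing gives the balance property
\begin{equation}
\label{eq:balance}
\big|\#\{\text{ones in $m$ consecutive uses}\}-mp\big|<1 .
\end{equation}
Each variable thus has the correct frequency given its neighbors. Nothing in \eqref{eq:balance} makes it independent of its non-neighbors, and this is what the graph must supply.

\begin{definition}[Layered graph]
The labeled graph $G$ is layered if $V$ can be partitioned into intervals $V_1<\cdots<V_r$, called layers, such that two vertices are adjacent if and only if they lie in different layers.
\end{definition}

Without the requirement that the parts be intervals, this is the definition of a complete multipartite graph.

\section{Consistency theory}
\label{sec:theory}

This section states the classification and then the three results from which it follows. The first gives convergence on layered graphs. The other two give failure when the graph is wrong and when only the scan order is wrong. We write $\TV$ for total variation distance.

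\subsection{The classification}

There are several reasonable meanings of consistency on a graph. A strong one and a very weak one turn out to coincide.

\begin{theorem}[Classification]
\label{thm:main}
For a connected labeled graph $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G$ is layered.
\item[(ii)] For Lebesgue-almost every $\theta$ and every initialization, $\TV(\hat\pi_T,\pi_\theta)\to0$.
\item[(iii)] For every $\theta$ in some dense set, some initialization has $\liminf_T\TV(\hat\pi_T,\pi_\theta)=0$.
\end{enumerate}
\end{theorem}

Outside the layered case, therefore, the sampler cannot be repaired in general by perturbing the model, tuning the initial weights, or choosing the stopping times.

\subsection{Convergence on layered graphs}

In a layered graph, all vertices of a layer $V_j$ have the same contexts $\xi\in\{0,1\}^{V\setminus V_j}$. The weights $(w_{i,\xi})_{i\in V_j}$ are used together, and each joint use outputs a pattern $a\in\{0,1\}^{V_j}$. Define
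\[
D(T)=\sup\big|\#\{\text{outputs $a$ in the first $m$ joint uses}\}-m\,\pi(a\mid\xi)\big|,
\]
where the supremum is over $j$, $\xi$, $a$, the initial weights, and $m\le T$. Let $P$ be the transition matrix of one sweep of the ordinary Gibbs sampler, and put
\[
\tau=\sum_{\ell=0}^\infty\max_{s,s'}\TV\{P^\ell(s,\cdot),P^\ell(s',\cdot)\}.
\]
This is finite because all entries of $P$ are positive.

\begin{assumption}[Nonresonance]
\label{ass:nonres}
For each layer $V_j$ with at least two vertices and each context $\xi$, the numbers $1$ and $p_{i,\xi}$, $i\in V_j$, are linearly independent over the rationals.
\end{assumption}

\begin{theorem}[Convergence and rate]
\label{thm:positive}
Let $G$ be layered, with largest layer of size $\kappa$. Under Assumption~\ref{ass:markov}, every initialization satisfies
\begin{equation}
\label{eq:bound}
\TV(\hat\pi_T,\pi)\le\frac{\tau\{1+r2^{n-1}D(T)\}}{T}.
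\end{equation}
The right side is $O(1/T)$ if $\kappa=1$, and it tends to zero under Assumption~\ref{ass:nonres}. For the Ising family, for every $J$ and almost every $h$, it is $O\{(\log T)^{\kappa+\varepsilon}/T\}$ for all $\varepsilon>0$.
\end{theorem}

Some loss relative to complete graphs is unavoidable.

\begin{proposition}[No exact $1/T$ rate]
\label{prop:unbounded}
Let $G$ be layered with $|V_r|\ge2$. Under Assumptions~\ref{ass:markov} and~\ref{ass:nonres}, the sequence $T\cdot\TV(\hat\pi_T,\pi)$ is unbounded for every initialization.
\end{proposition}

\subsection{Failure in all other cases}

One might hope that on other graphs the bias is small, or that it affects only joint statistics of distant variables. The next result excludes both possibilities.

\begin{theorem}[Failure of a single marginal]
\label{thm:graph}
Let $G$ be connected and not complete multipartite, with any scan order. For every $\varepsilon>0$ there are a vertex $b$ and a nonempty open set of parameters $\theta$ on which, for every initialization,
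\[
\pi_\theta(s_b=1)>1-\varepsilon
\qquad\text{and}\qquad
\limsup_{T\to\infty}\hat\pi_T(s_b=1)<\varepsilon .
\]
\end{theorem}

The remaining case is a suitable graph scanned in an unsuitable order.

\begin{theorem}[Failure of interleaved scans]
\label{thm:order}
Let $G$ be complete multipartite but not layered. There are $c>0$ and a nonempty open set of parameters $\theta$ on which $\liminf_T\TV(\hat\pi_T,\pi_\theta)\ge c$ for every initialization.
\end{theorem}

All models in these two theorems are strictly positive, so ordinary Gibbs sampling is consistent for them under every scan order.

\section{Periodic orbits and three obstructions}
\label{sec:orbits}

For general parameters the sampler is a piecewise translation in many dimensions, and we do not attempt to describe its orbits. The negative results need only a one-sided bound on a time average. Such a bound can be read from a finite system.

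\subsection{Reduction to a finite automaton}

Let $p^*$ be a table with rational entries in $[0,1]$. To an entry $a/q$ in lowest terms, associate the cyclic word
\begin{equation}
\label{eq:word}
\big(\lceil\ell a/q\rceil-\lceil(\ell-1)a/q\rceil\big)_{\ell\in\Z/q\Z}.
\end{equation}
The entries $0$, $1/2$ and $2/3$ give the words $0$, $01$ and $011$. The \emph{automaton} of $p^*$ is the sampler in which each weight is replaced by a pointer into its word. A use outputs the current letter and advances the pointer by one place. Property \eqref{eq:balance} still holds.

The automaton is deterministic and has finitely many states. In one period of a periodic orbit, each pointer makes a whole number of turns. We will repeatedly use the following consequence.
\begin{quote}
(F) On a periodic orbit, a pointer that is used at all outputs ones in a fraction of its uses exactly equal to its table entry.
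\end{quote}

For $U\subset V$, a \emph{limit model} on the induced graph $G[U]$ is a law
\[
\mu(s_U)\propto\prod_{i\in U}\lambda_i^{s_i}\prod_{ij\in E(G[U])}\gamma_{ij}^{s_is_j},
\]
with rational $\lambda_i>0$ and $\gamma_{ij}\ge0$, where $0^0=1$. Its table gives vertex $i$ the odds $\lambda_i\prod_{j\in N(i)\cap U}\gamma_{ij}^{\xi_j}$ in context $\xi$. Its automaton runs on $G[U]$ in the scan order inherited from $G$. An edge with $\gamma_{ij}=1$ carries no interaction, but it still affects which pointer is used.

\begin{proposition}[Stability of a one-sided bias]
\label{prop:stability}
Let $\mu$ be a limit model on $G[U]$. Suppose that $g:\{0,1\}^U\to\R$, evaluated at the ends of sweeps, has nonnegative mean on every periodic orbit of its automaton. For every $\varepsilon>0$ there is a nonempty open set of Ising parameters $\theta$ on $G$ on which, for every initialization,
\[
|\pi_\theta(g)-\mu(g)|<\varepsilon
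\qquad\text{and}\qquad
\liminf_{T\to\infty}\hat\pi_T(g)\ge-\varepsilon .
\]
\end{proposition}

\subsection{The four-vertex path and the paw}

From now on, a letter that names a vertex also denotes its value. The \emph{paw} is a triangle with one pendant edge. A connected graph that is not complete multipartite contains an induced four-vertex path or an induced paw, so two models suffice for Theorem~\ref{thm:graph}. Let $M\ge2$ be an integer.

\begin{proposition}[The path]
\label{prop:path}
On the path with edges $yx$, $xb$, $bz$, let
\[
\mu\propto M^{-2b+3bx}\,2^z\,\one\{xy=0\}\,\one\{bz=0\}.
\]
Then $\mu(b=1)\ge M/(M+9)$. For every scan order, the frequency of $b=1$ on every periodic orbit is at most $(M+1)/M^2$.
\end{proposition}

\begin{proposition}[The paw]
\label{prop:paw}
Take any scan order on the paw with triangle $b,x,y$ and pendant edge $bz$. Name the vertices so that $x$ is the first of $x,y$ to be updated after $b$, and let
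\[
\mu\propto M^{b}\,2^z\,\one\{xy=0\}\,\one\{bx=0\}\,\one\{bz=0\}.
\]
Then $\mu(b=1)=2M/(2M+9)$, while $b=0$ throughout every periodic orbit.
\end{proposition}

The mechanism is the same in both models. While $b=0$, the pair $(x,y)$ and the vertex $z$ oscillate separately with period three. A visit to $b=1$ can shift their relative phase, but some shifts cannot be undone. The oscillations therefore lock in an alignment that discourages or forbids $b=1$.

\subsection{The interleaved three-vertex path}

The path with edges $xy$ and $yz$ is complete bipartite. It is layered when $y$ is scanned first or last, but not when $y$ is scanned in the middle.

\begin{proposition}[The interleaved path]
\label{prop:interleaved}
Scan this path in the order $x,y,z$, and let
\[
\mu(x,y,z)\propto
\begin{cases}
8-x,& y=0,\\
K^{2x-1}(K^2+1)^z,& y=1.
\end{cases}
\]
Put $g=\one\{(x,y,z)=(0,0,1)\}-\frac{17}{60}\one\{y=0\}$. For every sufficiently large integer $K$, we have $\mu(g)<0$, while $g$ has positive mean on every periodic orbit.
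\end{proposition}

This is a limit model with $\lambda_x=7/8$, $\lambda_y=1/(8K)$, $\lambda_z=1$, $\gamma_{xy}=8K^2/7$ and $\gamma_{yz}=K^2+1$.

\section{Consequences for memory and efficiency}
\label{sec:consequences}

The sampler stores $\sum_i2^{|N(i)|}$ weights. The classification shows that small memory and consistency are incompatible on connected graphs.

\begin{corollary}[No sparse consistent graphs]
\label{cor:sparse}
Let $G$ be connected with $n\ge2$. If its maximum degree is less than $n/2$, the conclusion of Theorem~\ref{thm:graph} holds. In particular, consistency for almost every Ising model on $G$ requires at least $2^{n/2}$ weights.
\end{corollary}

Efficiency can be expressed as an equivalent number of independent draws. Fix a strictly positive-definite kernel $k$ on $\{0,1\}^V$, with maximum mean discrepancy $\MMD_k$ \citep{gretton2012}. The empirical law of $m$ independent draws from $\pi$ has expected squared discrepancy $v_k/m$, for a constant $v_k>0$. For deterministic output, the kernel effective sample size of \citet{you2026} becomes
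\[
\ESS_k(T)=v_k/\MMD_k^2(\hat\pi_T,\pi).
\]

\begin{corollary}[Nearly quadratic or bounded effective sample size]
\label{cor:ess}
Let $G$ be connected. If $G$ is layered, then $\ESS_k(T)\ge T^{2-o(1)}$ for almost every $\theta$. Otherwise, $\limsup_T\ESS_k(T)<\infty$ on a nonempty open set of $\theta$. Both statements hold for every initialization.
\end{corollary}

\begin{example}[Boltzmann machines]
A restricted Boltzmann machine is layered when all visible units are scanned before all hidden units. A three-level Boltzmann machine with full connections between adjacent levels is also complete bipartite, with the two outer levels forming one part. With four or more levels the graph is no longer complete multipartite, and Theorem~\ref{thm:graph} applies.
\end{example}

\begin{example}[Trees and grids]
The only complete multipartite trees are stars. Theorem~\ref{thm:graph} therefore covers every chain with at least four vertices. By Corollary~\ref{cor:sparse}, it also covers every two-dimensional nearest-neighbor grid with more than eight sites.
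\end{example}

\begin{example}[Adding edges]
The sampler may be run on any supergraph of the interaction graph, since Theorem~\ref{thm:positive} allows zero couplings. A bipartite model with two sides of size $n/2$ can thus be sampled consistently, for almost every field, with $n2^{n/2}$ weights. Passing to the complete graph takes $n2^{n-1}$.
\end{example}

\section{Discussion}
\label{sec:discussion}

A Gibbs update must have the right conditional frequency, and it must be conditionally independent of the non-neighbors. Herding enforces the first property directly. On a layered graph the second follows from equidistribution, because non-neighbors advance their weights in step. On every other connected graph there is an open set of models for which the resulting bias persists forever.

The classification concerns graphs and scan orders. It does not decide whether a particular model on a non-layered graph is sampled correctly. Our counterexamples use strong interactions and fields, so they are compatible with the good finite-sample behavior reported by \citet{bornn2013}. Whether inconsistency is typical at weak coupling remains open.

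We have considered binary variables and connected graphs. On a disconnected graph the components evolve separately and Theorem~\ref{thm:main} applies to each, but we have not classified the joint empirical law across components. The constant in \eqref{eq:bound} is also exponential in $n$, so the rate is an asymptotic statement for a fixed model.

\appendix

\section{Proofs for layered graphs}

For $\alpha\in\R^d$, define the discrepancy
\[
D_\alpha(m)=\sup_B\big|\#\{0\le\ell<m:\ell\alpha\bmod1\in B\}-m\operatorname{vol}(B)\big|,
\]
where $B$ ranges over products of arcs in $(\R/\Z)^d$. This quantity is unchanged if the orbit starts at another point. It is at most $2^d$ times the usual discrepancy over boxes in $[0,1)^d$. We use three published facts.
\begin{enumerate}
\item[(W)] If $1,\alpha_1,\ldots,\alpha_d$ are rationally independent, then $D_\alpha(m)=o(m)$. This is Weyl's theorem; see \citet{kuipers1974}.
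\item[(B)] For almost every $\alpha\in\R^d$ and every $\varepsilon>0$, $D_\alpha(m)=O\{(\log m)^d(\log\log m)^{1+\varepsilon}\}$ \citep{beck1994}.
\item[(L)] Let $1,\alpha_1,\alpha_2$ be rationally independent, and let $B$ be a product of two arcs with lengths in $(0,1)$. There is no $C$ such that $|\sum_{\ell<m}\{\one_B(w+\ell\alpha)-\operatorname{vol}(B)\}|\le C$ for all $m$ and almost all $w$ \citep{liardet1987}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $P_j$ be the stochastic matrix that resamples $V_j$ from its conditional law. A layer contains no edges, so
\begin{equation}
\label{eq:product}
\pi(a\mid\xi)=\prod_{i\in V_j}p_{i,\xi}^{a_i}(1-p_{i,\xi})^{1-a_i},
\end{equation}
and $P=P_1\cdots P_r$. Let $C_j(s)$ count the sweeps $t\le T$ in which the configuration just after layer $j$ is $s$. Let $C_0(s)$ count those that start from $s$. We regard these counts as row vectors. Since one sweep starts where the previous one ends, $\|C_0-C_r\|_1\le2$.

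The context of layer $j$ does not change while that layer is scanned. Its weights for context $\xi$ are therefore jointly used $\sum_aC_{j-1}(a,\xi)$ times, and they output $a$ exactly $C_j(a,\xi)$ times. Hence $\|C_j-C_{j-1}P_j\|_1\le2^nD(T)$. Stochastic matrices do not increase the $\ell^1$ norm of a row vector, so $e=C_r-C_rP$ satisfies
\[
\|e\|_1\le\|C_r-C_0P\|_1+\|C_0-C_r\|_1\le r2^nD(T)+2 .
\]
Since $C_rP^\ell\to T\pi$, telescoping gives $C_r-T\pi=\sum_{\ell\ge0}eP^\ell$. The entries of $e$ sum to zero, so
\[
\|eP^\ell\|_1\le\|e\|_1\max_{s,s'}\TV\{P^\ell(s,\cdot),P^\ell(s',\cdot)\}.
\]
Thus $\|C_r-T\pi\|_1\le\tau\|e\|_1$, and division by $2T$ proves \eqref{eq:bound}.

It remains to bound $D(T)$. A singleton layer contributes at most one, by \eqref{eq:balance}. For a larger layer and a context $\xi$, put $\alpha=(p_{i,\xi})_{i\in V_j}$. Each joint use rotates the weight vector by $\alpha$ modulo one. The output is $a$ on a product of arcs whose volume is \eqref{eq:product}. The contribution to $D(T)$ is therefore at most $\max_{m\le T}D_\alpha(m)$, which is $o(T)$ under Assumption~\ref{ass:nonres} by (W).

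For the Ising family with $J$ fixed, $p_{i,\xi}$ is the logistic function of $h_i+\sum_{u\in N(i)}J_{iu}\xi_u$. The map $(h_i)_{i\in V_j}\mapsto\alpha$ is then a diffeomorphism onto an open cube, and the exceptional set in (B) has null preimage. A finite union over layers and contexts gives the stated rate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Suppose that $C_r-T\pi$ stays bounded, and fix a context $\xi$ of the last layer. The number $m=\sum_aC_r(a,\xi)$ of joint uses runs through all positive integers as $T$ grows, and $C_r(a,\xi)-m\,\pi(a\mid\xi)$ is bounded. Choose two vertices of the layer, with entries $\alpha_1,\alpha_2$, and sum over the patterns in which both equal one. We find that the sums in (L), for $B=(0,\alpha_1]\times(0,\alpha_2]$, are bounded by some $C$ at one starting point $w$.

They are then bounded by $2C$ at every point of the forward orbit of $w$, which is dense by (W). Almost every $w'$ has an orbit that avoids the boundary of $B$. Near such a point each finite sum is constant, so the bound $2C$ also holds at $w'$. This contradicts (L).
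\end{proof}

\section{Proofs for periodic orbits}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Extend the table of $\mu$ to a table $p^*$ on $G$. Give all vertices outside $U$ the entry zero, and let the entries of vertices in $U$ ignore neighbors outside $U$. On a periodic orbit of the extended automaton, all outside vertices equal zero. The vertices in $U$ then follow a periodic orbit of the automaton of $\mu$, so $g$ has nonnegative mean.

Let $Q$ be the number of states of the extended automaton. Any trajectory consists of at most $Q$ initial sweeps, some complete periods, and at most $Q$ further sweeps. The sum of $g$ along it is therefore at least $-2Q\|g\|_\infty$. Fix $L$ with $2Q\|g\|_\infty/L\le\varepsilon/2$.

Now run herded Gibbs sampling with a table $p$ whose entries are within $\delta$ of those of $p^*$. Consider a weight with initial value $w$, entry $p$, and corresponding entry $a/q$ in $p^*$. Put
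\[
c_\ell=\big\lceil q\{w+\ell(p-a/q)\}\big\rceil,
\qquad\text{so that}\qquad
\lceil w+\ell p\rceil=\lceil(c_\ell+\ell a)/q\rceil .
\]
Call use $\ell$ \emph{faulty} if $c_\ell\ne c_{\ell-1}$. The sequence $c_\ell$ is monotone, so at most $q\delta m+1$ of the first $m$ uses are faulty. On a run of uses that are not faulty, $c_\ell$ is constant and is congruent modulo $q$ to a multiple of $a$. By \eqref{eq:output}, the outputs on that run are consecutive letters of the word \eqref{eq:word}.

Divide the sweeps into windows of length $L$. In a window without faulty uses, the configurations agree with a trajectory of the automaton. If $\bar q$ is the largest denominator in $p^*$, the first $T$ sweeps contain at most $\bar q\delta nT+O(1)$ faulty uses. Consequently, for every initialization,
\[
\liminf_{T\to\infty}\hat\pi_T(g)\ge-\varepsilon/2-L\|g\|_\infty\,\bar q\delta n .
\]
Choose $\delta>0$ so that the right side is at least $-\varepsilon$.

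Finally, define Ising parameters depending on $A>0$. Set $h_i=\log\lambda_i$ on $U$ and $h_i=-A$ elsewhere. On edges of $G[U]$, set $J_{ij}=\log\gamma_{ij}$ if $\gamma_{ij}>0$ and $J_{ij}=-A$ otherwise. Set all other couplings to zero. As $A\to\infty$, the table tends to $p^*$ and $\pi_\theta(g)\to\mu(g)$. The set of $\theta$ with $\max|p-p^*|<\delta$ and $|\pi_\theta(g)-\mu(g)|<\varepsilon$ is thus nonempty, and it is open by continuity.
\end{proof}

The next two proofs share a description of periodic orbits. Define a \emph{round} to consist of an update of $b$, the next updates of $x$ and of $z$, and the first update of $y$ after that update of $x$. Updates of adjacent vertices alternate in time. On the path, each update therefore sees the same values as it would if the rounds were executed one after another in the order $b,x,y,z$. The same holds on the paw, by the naming of $x$ and $y$. We may thus work in this order.

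Call a round \emph{quiet} if it sets $b=0$ and \emph{active} otherwise. The frequency of $b=1$ is the fraction of active rounds.

\begin{lemma}[Triples and bursts]
\label{lem:triples}
In the models of Propositions~\ref{prop:path} and~\ref{prop:paw}, every periodic orbit alternates between a triple of quiet rounds, with $z=1,1,0$, and a finite, possibly empty burst of active rounds, with $z=0$.
\end{lemma}

\begin{proof}
All entries for $b$ are less than one, so quiet rounds occur by (F). Active rounds force $z=0$. Quiet rounds use a single pointer for $z$, with entry $2/3$ and word $011$. A round that ends with $z=1$ forces the next round to be quiet.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The total mass before normalization is $9$ for $b=0$ and $M+2M^{-2}$ for $b=1$. This gives the bound on $\mu(b=1)$. The pointers for $x,y,b$ with nonzero entries are as follows.
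\[
\begin{array}{c|c|c|c}
\text{pointer}&\text{vertex}&\text{context}&\text{entry}\\ \hline
X&x&b=0,\ y=0&1/2\\
X'&x&b=1,\ y=0&M^3/(M^3+1)\\
Y&y&x=0&1/2\\
B_0&b&x=0,\ z=0&p_0=1/(M^2+1)\\
B_1&b&x=1,\ z=0&p_1=M/(M+1)
\end{array}
\]
Fix a periodic orbit. By (F), some round has $x=0$ and hence uses $Y$. A round with $x=1$ begins and ends with $y=0$. It follows that $y$ always equals the last output of $Y$, so every round with $x=0$ flips $y$.

Let $u$ be the letter preceding the pointer $X$, that is, its last output. A quiet round acts on $(u,y)$ by
\[
(0,0)\to(1,0)\to(0,1)\to(0,0),
\qquad
(1,1)\to(1,0),
\]
and it sets $x=1$ only in the transition $(0,0)\to(1,0)$. A triple fixes the three states of the cycle and sends $(1,1)$ to $(0,0)$. A burst does not change $u$. Hence, if one triple ends with $u=0$, so do all later triples, and by periodicity all triples.

Suppose instead that every triple ends with $u=1$. Then every triple begins and ends in $(1,0)$, and its last round sets $x=1$. In particular, every burst begins and ends with $y=0$. The pointer $B_1$ is used after each triple, so active rounds occur by (F). The first round of a nonempty burst uses $X'$, so $X'$ sometimes outputs zero.

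Active rounds with $x=0$ flip $y$, and are of two kinds. In the first kind, $X'$ outputs zero and $y$ changes from zero to one. In the second, $y$ changes from one to zero. The first kind occurs, and every round of the second kind immediately follows one of the first. The pointer $B_0$ is used exactly after rounds of these two kinds. After the first kind it must output one, because a burst cannot end with $y=1$. At least half of its outputs are therefore ones, which contradicts (F) and $p_0<1/2$.

Thus every triple ends with $u=0$, and so with $x=0$. The pointer $B_1$ is then used only after active rounds. If $\rho$ is the fraction of active rounds, (F) gives $\rho\le p_0+p_1\rho$. Therefore
\[
\rho\le\frac{p_0}{1-p_1}=\frac{M+1}{M^2+1}\le\frac{M+1}{M^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paw}]
The total mass is $9$ for $b=0$ and $2M$ for $b=1$. The pointers for $x,y,b$ with nonzero entries are as follows.
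\[
\begin{array}{c|c|c|c}
\text{pointer}&\text{vertex}&\text{context}&\text{entry}\\ \hline
X&x&b=0,\ y=0&1/2\\
Y&y&b=0,\ x=0&1/2\\
Y'&y&b=1,\ x=0&1/2\\
B_j\ (j=0,1)&b&x=z=0,\ y=j&M/(M+1)
\end{array}
\]
Fix a periodic orbit. The pointer $X$ is used. Otherwise $x$ would always be zero, $y$ would alternate during a triple, and some quiet round would begin with $y=0$ and use $X$. A round that does not use $X$ has $b=1$ or begins with $y=1$. In both cases $x$ was zero and remains zero. Thus $x$ always equals the last output of $X$.

Let $v$ be the letter preceding the pointer $Y$, and write the state at the end of a round as the string $xvy$. Since $x$ and $y$ are not both one, there are six states. A quiet round acts on them by
\[
000\to100\to011\to000,
\qquad
001\to011,
\qquad
010\to110\to000 .
\]
Every triple ends on the three-cycle. A triple fixes each state of this cycle, and it sends both $001$ and $010$ to $100$. If a triple ends in $100$, then $x=1$ prevents a burst, and the next triple also ends in $100$. By periodicity, $b=0$ throughout the orbit.

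Suppose that no triple ends in $100$. Each triple then ends in $000$ or $011$. A burst leaves $x$ and $v$ unchanged. If it changed $y$, it would produce $001$ or $010$, and the next triple would end in $100$. Hence all triples and bursts end with $x=0$ and with the same value $y=j$.

The pointer $B_j$ is used after each triple, so active rounds occur by (F). Each of them uses $Y'$, so some end with $y=1-j$. The pointer $B_{1-j}$ is used exactly after those rounds. It must output one every time, because a burst cannot end with $y=1-j$. This contradicts (F).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interleaved}]
Since $\mu(0,0,1)=\frac{8}{30}\mu(y=0)$, we have $\mu(g)=-\mu(y=0)/60<0$. Fix a periodic orbit. All implied constants below are absolute.

\emph{Steps.} The update of $z$ that ends a sweep and the update of $x$ that begins the next have the same context $y$. Group these two updates and the following update of $y$ into a \emph{step}. A step produces a cell $xz\in\{00,01,10,11\}$ and then outputs a new value of $y$. Call the step \emph{low} if it starts with $y=0$ and \emph{high} otherwise. The configuration recorded at the end of a sweep consists of $x$ and the output of one step, together with $z$ from the next step.

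In low steps, $z$ alternates and $x$ has entry $7/15$. By \eqref{eq:balance}, the word for $x$ has no adjacent ones, so it is the alternating string $0101\cdots0$ of length $15$. The low cells therefore have period $30$. One half of this period has $x=z$ and contains eight cells $00$. The other half consists of $15$ cells that alternate between $01$ and $10$. Because $z$ alternates, a step gives the recorded configuration $(0,0,1)$ exactly when
\begin{equation}
\label{eq:hit}
\text{it has $x=0$ and output $0$, and the latest low step up to and including it has $z=0$.}
\end{equation}

In high steps, $x=0$ once every $K^2+1$ uses and $z=0$ once every $K^2+2$ uses. These periods are coprime. The pointer for $y$ in cell $c$ outputs zero with frequency $\zeta_c$, where
\[
\zeta_{00}=\frac{8K}{8K+1},\quad
\zeta_{01}=\frac{8}{8+K+K^{-1}},\quad
\zeta_{10}=\frac{7}{7+K},\quad
\zeta_{11}=\frac{7}{7+K+K^3}.
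\]

\emph{Exceptional steps are rare.} Call a step \emph{exceptional} if its cell is $00$ and it is high or has output one. Suppose one period of the orbit has $L$ low and $H$ high steps. The number of zero outputs is $L$. For large $K$, at least $H/2$ steps have cell $11$, so (F) gives $L\ge\zeta_{11}H/2$. Hence $L>0$ and $H=O(K^3L)$. At most $H/K^4$ high steps have cell $00$. By (F), at most $(L+H/K^4)/(8K+1)$ steps have cell $00$ and output one. There are therefore $O(L/K)$ exceptional steps.

Divide the orbit into $L/30$ blocks. Each block consists of the two halves of one period of low steps, together with the high steps that follow them. We show that a block without exceptional steps has at least nine steps satisfying \eqref{eq:hit}. Its eight low steps with cell $00$ do so, and it remains to find one more.

\emph{The ninth occurrence.} Each of the $15$ low steps with $x\ne z$ starts an \emph{excursion}. The excursion ends at the first step with output zero, which may be the starting step. Call this final step a \emph{return}, and call its cell the type of the return. The $15$ excursions are consecutive, and their starting cells alternate between $01$ and $10$. A return of type $01$ satisfies \eqref{eq:hit} if its excursion started in $10$. It thus suffices to find two returns of type $01$ whose positions among the $15$ returns differ by three.

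Let $I$ be an interval of steps within these excursions, and write its number of high steps as $K^3d$. It contains at most $15$ low steps and no cell $00$. The cells $01$, $10$ and $11$ therefore occur in $I$
\[
\frac{K^3d}{K^2+1}+O(1),
\qquad
\frac{K^3d}{K^2+2}+O(1),
\qquad
K^3d+O(1+Kd)
\]
times, respectively. Let $R_c$ be the number of returns of type $c$ in $I$. Multiplying these counts by $\zeta_c$ and applying \eqref{eq:balance} gives
\begin{equation}
\label{eq:clocks}
\max\big\{|R_{01}-8d|,\ |R_{10}-7d|,\ |R_{11}-7d|\big\}\le1+O\{(1+d)/K\}.
\end{equation}

If $R_{01}=0$, then \eqref{eq:clocks} gives $d\le1/8+O(1/K)$. Both $R_{10}$ and $R_{11}$ are then at most $15/8+O(1/K)$, and hence at most one for large $K$. Any three consecutive returns therefore include one of type $01$, and at least five of the $15$ have this type.

Now let $I$ run from the first to the fourth return of type $01$, inclusive. Then $R_{01}=4$, and \eqref{eq:clocks} gives $3/8-O(1/K)\le d\le1$. Both $R_{10}$ and $R_{11}$ are at least $13/8-O(1/K)$, and hence at least two. So at least four returns of other types lie in the three gaps between these four returns. Each gap contains at most two, so some gap contains exactly two. Its endpoints are returns of type $01$ whose positions differ by three, as required.

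The sum of $g$ over one period is consequently at least
\[
9\Big\{\frac{L}{30}-O(L/K)\Big\}-\frac{17L}{60}=L\Big\{\frac1{60}-O(1/K)\Big\},
\]
which is positive for large $K$.
\end{proof}

\section{Proofs of the classification results}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
A graph is complete multipartite exactly when the relation ``equal or non-adjacent'' is transitive. Hence $G$ has an edge $xy$ and a third vertex adjacent to neither endpoint. Since $G$ is connected, some vertex $z$ has distance exactly two from $\{x,y\}$. Let $b$ be adjacent to $z$ and to at least one of $x,y$. These four vertices induce a paw if $b$ is adjacent to both $x$ and $y$, and a path otherwise. After exchanging the names $x,y$ if necessary, Proposition~\ref{prop:path} or~\ref{prop:paw} applies.

For large $M$, we have $\mu(b=1)\ge1-\varepsilon/3$, and $g=\varepsilon/3-s_b$ has nonnegative mean on every periodic orbit. Apply Proposition~\ref{prop:stability} with tolerance $\varepsilon/3$. On the resulting open set, $\pi_\theta(s_b=1)>1-2\varepsilon/3$ and $\limsup_T\hat\pi_T(s_b=1)\le2\varepsilon/3$.
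\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Some part of $G$ is not an interval. There are thus vertices $x<y<z$ with $x,z$ in that part and $y$ outside it, and they induce the path of Proposition~\ref{prop:interleaved}. Fix a large $K$, put $c=-\mu(g)/3>0$, and apply Proposition~\ref{prop:stability} with tolerance $c$. On the resulting open set,
\[
\liminf_{T\to\infty}\{\hat\pi_T(g)-\pi_\theta(g)\}\ge-c+2c=c .
\]
Since $\max g-\min g=1$, the difference in braces is at most $\TV(\hat\pi_T,\pi_\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:positive} and Fubini's theorem show that (i) implies (ii). A set of full measure is dense, so (ii) implies (iii). If (i) fails, Theorem~\ref{thm:graph} with $\varepsilon=1/4$, or Theorem~\ref{thm:order}, gives a nonempty open set on which $\liminf_T\TV(\hat\pi_T,\pi_\theta)>0$ for every initialization. Then (iii) fails.
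\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:sparse} and~\ref{cor:ess}]
A connected complete multipartite graph with $n\ge2$ has at least two parts. A vertex in a smallest part has degree at least $n/2$, and hence at least $2^{n/2}$ weights. This proves Corollary~\ref{cor:sparse}.

A strictly positive-definite kernel on a finite set defines a norm on signed measures. The ratio of $\MMD_k$ to $\TV$ is therefore bounded above and below by positive constants. Corollary~\ref{cor:ess} now follows from Theorems~\ref{thm:positive}, \ref{thm:graph} and~\ref{thm:order}.
\end{proof}

\end{document}
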